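# Generic Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the latent variables of a nonlinear process $X=g(Z)$ be recovered by choosing the model with the sparsest Jacobian? The set-theoretic guarantee of diverse dictionary learning rests on a no-cancellation hypothesis that involves the *estimated* model and can fail on open sets of true models. We remove this hypothesis. For generic $g$, we prove that every cancellation produced by a nonlinear reparametrization comes from a *pivot*, which replaces some latent variables by observed children. This gives a necessary and sufficient graphical condition for identifiability under any support penalty. It also singles out an optimal penalty: charging $(d+1)^k$ for an observed variable with $k$ parents, where $d$ is the latent dimension, identifies every structure that any support penalty identifies. On random dense structures, this penalty recovers all $d$ latent variables from $d+1$ observed ones, without independence, anchors or auxiliary data. That number cannot be lowered, and the usual edge count fails there.

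## 1 Introduction

Nonlinear dictionary learning seeks the latent variables $Z$ behind observations $X=g(Z)$ when $g$ is unknown. The distribution of $X$ does not determine them, even if they are independent (Hyvärinen & Pajunen, 1999). Auxiliary variables can resolve the ambiguity (Khemakhem et al., 2020; Lachapelle et al., 2022). Without them, a natural source of information is the pattern of zeros in the Jacobian of $g$ (Zheng et al., 2022).

Diverse dictionary learning (Zheng et al., 2026a), henceforth DDL, develops this idea for arbitrary patterns. Its main theorem states that an estimator with no more nonzero Jacobian entries than the truth disentangles intersections, complements and symmetric differences of parent sets. The theorem needs a "sufficient nonlinearity" assumption, whose second clause forbids the estimator from cancelling a true dependency. But a sparsity penalty rewards exactly such cancellations, and a nonlinear estimator can create them.

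Related results handle cancellation by restricting the problem. Matthes et al. (2026) either assume it away (their Type M) or require a sparsity gap over all bases of each tangent space (Type S). Zheng et al. (2026b) use a condition on $g$ alone, but need the latents to be known already up to a linear map. Moran et al. (2022) and Kim & Zhou (2026) require each latent to have children with no other parent. This leaves two questions:

- *Which cancellations can an unrestricted nonlinear estimator produce?*
- *Which penalty resists them best?*

We answer both for generic $g$. All cancellations come from matchings in the dependency graph (Thm. 1). With an exponential penalty, generalized identifiability then holds without any no-cancellation hypothesis (Thm. 2). We determine exactly which structures each penalty identifies, and show that the exponential one is optimal (Thm. 3). We also characterize element identifiability (Thm. 4) and show that $d+1$ observed variables typically suffice (Thm. 5). Along the way we correct the symmetric-difference clause of DDL, which is false as stated.

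## 2 Background and Problem Setup

A *model* $\theta=(g,p_Z)$ consists of a positive density $p_Z$ on $\mathbb R^d$ and a map $g:\mathbb R^d\to\mathbb R^m$ that is a $C^2$ diffeomorphism onto its image. We write $\theta\sim_{\rm obs}\hat\theta$ if two models have the same image and give $X$ the same law. Then
$$\hat g=g\circ h,\qquad Z=h(\hat Z),$$
for a $C^2$ diffeomorphism $h$ of $\mathbb R^d$. Conversely, every such $h$ gives an equivalent model. *Relabeling* means permuting the coordinates of $\hat Z$.

**Structure.** A function *depends* on a coordinate if that partial derivative is not identically zero. The *structure* of $g$ is $S=\{(i,j): g_i\text{ depends on }z_j\}$, and $\hat S$ is that of $\hat g$. We call observed indices *rows*, and write
$$I_i=\{j:(i,j)\in S\},\quad C_j=\{i:(i,j)\in S\},\quad I_A=\bigcup_{i\in A}I_i,\quad C(T)=\bigcup_{j\in T}C_j$$
for parents and children. Constant observed variables are discarded, so $I_i\neq\emptyset$. Row $i$ *meets* $T$ if $i\in C(T)$, and is an *anchor* of $j$ if $I_i=\{j\}$.

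**Definition 1 (Penalty).** A *penalty* is a real function $\Omega$ on subsets of $[m]\times[d]$ that is strictly increasing under inclusion and invariant under permutations of rows and of columns. The two main examples are the edge count $|S|$, used by DDL, and the *exponential penalty*
$$\Phi(S)=\sum_{i=1}^m(d+1)^{|I_i|}.$$

**Definition 2 (Recovery).** For $L\subseteq[d]$, the model $\hat\theta$ *recovers* $Z_L$ if $h_L$ depends only on $\hat z_{\hat L}$ for some $\hat L$ with $|\hat L|=|L|$.

In that case $Dh$ and its inverse are block triangular, so $Z_L$ and $\hat Z_{\hat L}$ are related by a diffeomorphism.

## 3 Theory

We describe the possible ambiguities (Sec. 3.1) and their meaning for sets of latents (Sec. 3.2). We then give the main guarantees (Sec. 3.3) and pass to individual latents (Sec. 3.4). *The proofs are in Appx. A.*

### 3.1 Characterization of the indeterminacies

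A *matching* is an injection $\sigma:J\to[m]$, with $J\subseteq[d]$, such that $j\in I_{\sigma(j)}$ for all $j\in J$. We write $R=\sigma(J)$. Its *chart* replaces each matched latent by its partner:
$$\psi^\sigma_j(z)=g_{\sigma(j)}(z)\ \ (j\in J),\qquad \psi^\sigma_j(z)=z_j\ \ (j\notin J),\qquad Y^\sigma=\psi^\sigma(Z).$$
Up to sign, $\det D\psi^\sigma$ is the minor $\det(Dg)_{R,J}$.

**Definition 3 (Pivot).** A *pivot* is a matching, possibly empty, that uses no anchor. A set $L\subseteq[d]$ is *closed* for $\sigma$ if $I_{\sigma(j)}\subseteq L$ for all $j\in L\cap J$. Let $\operatorname{cl}L$ be the smallest closed superset of $L$. The *pivoted structure* $S^\sigma$ has parent sets
$$I^\sigma_{\sigma(j)}=\{j\}\ \ (j\in J),\qquad I^\sigma_i=\operatorname{cl}I_i\ \ (i\notin R).$$

The closure is the familiar fill-in of sparse linear algebra (Gilbert, 1994). We call $g$ *pivotable* if the charts of all pivots are diffeomorphisms of $\mathbb R^d$. Each $Y^\sigma$ is then the latent vector of an equivalent model, with structure contained in $S^\sigma$.

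**Definition 4 (Free pivots and swaps).** A pivot is *free* if $I_i$ is closed for every $i\notin R$. A structure is *minimal* if it has no nonempty free pivot. A *swap* is an edge $(r,j)\in S$ with $|I_r|\ge2$ such that $j$ has an anchor $a(j)$ and every other child $i$ of $j$ has $I_i\supseteq I_r$.

A free pivot deletes edges and adds none. If $\sigma$ consists of swaps, every parent set is closed except those of the anchors $a(j)$, $j\in J$, and $\operatorname{cl}\{j\}=I_{\sigma(j)}$. So $S^\sigma$ is $S$ with each row $a(j)$ exchanged with row $\sigma(j)$.

**Example 1.** Take parent sets $\{1\},\{1,2\},\{2\}$. Using $(Z_1,X_2)$ as latents is a swap, and gives $\{1\},\{2\},\{1,2\}$. No penalty can tell these apart.

**Definition 5 (Nested indeterminacy).** We write $\theta\sim_{\rm nest}\hat\theta$ if, after relabeling, $\hat S=S$ and $Z_j$ depends on $\hat Z_k$ only when $C_j\subseteq C_k$.

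This is the graph-preserving indeterminacy of Lachapelle et al. (2024), applied to the decoder.

### 3.2 Implications for sets of latents

**Proposition 1.** *Suppose $\theta\sim_{\rm nest}\hat\theta$. Then $Z_L$ is recovered whenever $L$ is built from parent sets by unions and intersections. Moreover, with a single relabeling and for all $K,V\subseteq[m]$, $Z_j$ does not depend on $\hat Z_k$ in these cases:*

1. *(Intersection) $j\in I_K\cap I_V$ and $k\in I_K\,\Delta\, I_V$;*
2. *(Complement) $j\in I_K\setminus I_V$ and $k\in I_V\setminus I_K$.*

These are two of the three clauses in DDL's Theorem 1. Nothing stronger than nested indeterminacy is possible. If $C_j\subseteq C_k$ with $j\ne k$, the shear $Z_j=\hat Z_j+\hat Z_k$ adds no edge. In particular, the remaining clause fails.

**Example 2 (Symmetric differences are not identified).** Let $g(z)=(z_1,z_1^2+z_2)$ and $h(\hat z)=(\hat z_1,\hat z_1+\hat z_2)$. Then $\hat S=S$. DDL's Assumption 1 holds, because $Dh$ is constant and the gradients of each $g_i$ span their support. Its symmetric-difference clause for $K=\{1\}$, $V=\{2\}$ says that $Z_2$ does not depend on one of the two estimated latents. Yet $Z_2=\hat Z_1+\hat Z_2$. The structure also satisfies DDL's sufficient diversity, by clause 3 for $Z_1$ and clause 1 for $Z_2$. So DDL's Theorem 3 needs the same correction.

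### 3.3 Generalized identifiability

Our assumption concerns $g$ only. For a finite set $P\subset\mathbb R^d$, let $P_I$ be its projection onto the coordinates in $I$, and let $P_j=P_{\{j\}}$.

**Assumption 1 (General position).**

(a) For all $A\subseteq[m]$ and all finite $P\subset\mathbb R^d$,
$$\sum_{i\in A}\big(|P_{I_i}|-|g_i(P)|\big)\le\sum_{j\in I_A}|P_j|.$$

(b) For every matching $\sigma$, $\det D\psi^\sigma\neq0$ on a dense set.

**Interpretation.** The left side of (a) counts coincidences among values of the $g_i$. The right side counts the numbers available to arrange them. Thus (a) says that no overdetermined system of coincidences has a solution. It fails for $z_1+z_2$ on a large integer grid, but almost every perturbation restores it.

**Proposition 2 (Genericity).** *Fix a structure $S$. For each $i$, let $f_i,\varphi_{i1},\varphi_{i2},\dots$ be $C^2$ functions of $z_{I_i}$. Suppose that linear combinations of the $\varphi_{il}$ can take any prescribed values on any finite set, and also any prescribed gradient at any one point. Let $\xi_{il}$ be independent random variables with densities, such that*
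$$g_i=f_i+\sum_l\xi_{il}\varphi_{il}$$
*almost surely converges locally in $C^2$. Then $g$ satisfies Assumption 1 almost surely. Moreover, some pivotable model with structure $S$ satisfies Assumption 1.*

This covers arbitrarily small random Fourier perturbations, and Gaussian processes with squared-exponential kernel.

**Theorem 1 (Normal form).** *Let $g$ satisfy Assumption 1 and let $\theta\sim_{\rm obs}\hat\theta$. Every nonempty open set of values of $\hat z$ contains an open box on which the following holds. After relabeling, there are a pivot $\sigma$ and sets $M_j\ni j$ such that*

- *$Y^\sigma_j$ depends exactly on the coordinates in $M_j$;*
- *$Z_j$ depends exactly on those in $\bigcup_{k\in\operatorname{cl}\{j\}}M_k$;*
- *$X_i$ depends exactly on those in $\bigcup_{k\in I_i^\sigma}M_k$.*

*In particular, $\hat S\supseteq S^\sigma$ after relabeling.*

No sparsity is assumed here. The no-cancellation hypotheses of earlier work correspond to postulating that $\sigma$ is empty. The theorem lists all the other possibilities, and our main result says which of them survive the penalty $\Phi$.

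**Theorem 2 (Generalized identifiability).** *Let $g$ satisfy Assumption 1 and let $\theta\sim_{\rm obs}\hat\theta$.*

1. *Suppose $S$ is minimal and $\Phi(\hat S)\le\Phi(S)$. Then there is a pivot $\sigma$ consisting of swaps such that, after relabeling, $\hat S=S^\sigma$ and $Y^\sigma_j$ depends on $\hat Z_k$ only when $C_j\subseteq C_k$. If $S$ has no swap, then $\theta\sim_{\rm nest}\hat\theta$.*
2. *Let $S$ be arbitrary. Let $\tau$ be a free pivot that is maximal under inclusion, and suppose $\psi^\tau$ is a diffeomorphism of $\mathbb R^d$. There is a set $E$ of at most $d$ rows, determined by $S$ and $\tau$, with the following property. If $\hat\theta$ minimizes $\Phi$ among equivalent models, it recovers $Z_L$ for every $L$ built by unions and intersections from the sets $I_i$, $i\notin E$.*

The condition on $\psi^\tau$ is automatic if $S$ is minimal or $g$ is pivotable.

Free pivots and swaps are not artifacts of $\Phi$. Say that $\Omega$ *identifies* $S$ if, for every model with structure $S$ that satisfies Assumption 1, each equivalent model with $\Omega(\hat S)\le\Omega(S)$ has $\hat S=S$ after relabeling.

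**Theorem 3 (Structure identifiability and optimality).**

1. *A penalty $\Omega$ identifies $S$ if and only if $\Omega(S^\sigma)>\Omega(S)$ for every nonempty pivot $\sigma$. If this holds, the models above also satisfy $\theta\sim_{\rm nest}\hat\theta$. If not, identification fails for every pivotable $g$ with structure $S$.*
2. *The following are equivalent: some penalty identifies $S$; $\Phi$ identifies $S$; $S$ is minimal and has no swap.*

For the edge count, part 1 is the exact graphical condition under which DDL's structure guarantee, together with the valid clauses of its main theorem, holds without a hypothesis on the estimator. Appx. B makes that condition explicit.

**An optimal inductive bias.** The number $\Phi(S)$ is the size of the tables needed to store $g$ when each latent takes $d+1$ values. It counts nonparametric degrees of freedom, whereas $|S|$ counts the parameters of a linear model. The difference matters.

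**Example 3.** Let $d=4$, with parent sets $\{1,2\},\{2,3\},\{3,4\},\{4,1\},\{1,3\}$. Pivoting on the first four rows lowers the edge count from $10$ to $8$. So for every pivotable $g$, the edge count prefers a wrong structure, and DDL's assumption fails for that estimator. The same pivot raises $\Phi$ from $125$ to $645$. By Sec. 4, $\Phi$ recovers all four latents.

**Connection to the literature.** Assumption 1(a) is a predimension inequality in the style of Hrushovski (1993); see Zilber (2004) for such inequalities for analytic functions. Testing a function on large grids is in the spirit of Elekes & Rónyai (2000). Proposition 2 uses a standard dimension count, as in Sauer et al. (1991). Reading a permutation off a nonzero determinant follows Lachapelle et al. (2022). Swaps resemble covered edge reversals in Bayesian networks, and $\Phi$ resembles the parameter count used to score discrete networks (Chickering, 1995). To our knowledge, the normal form and the optimality of $\Phi$ are new.

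### 3.4 From blocks to single latents

Say that $\Omega$ gives *element identifiability* for $S$ if, for every model with structure $S$ that satisfies Assumption 1, each equivalent model with $\Omega(\hat S)\le\Omega(S)$ recovers every $Z_j$.

**Theorem 4 (Element identifiability).**

1. *The following are equivalent: some penalty gives element identifiability for $S$; $\Phi$ does; $S$ is minimal, has no swap, and has $C_j\not\subseteq C_k$ for all $j\ne k$.*
2. *Suppose $\theta\sim_{\rm nest}\hat\theta$ and each of $Z$ and $\hat Z$ has independent components. Then $Z_j$ is recovered whenever $C_j\ne C_k$ for all $k\ne j$. For standard Gaussian $Z$, this condition is also necessary for such a guarantee.*

**Connection to diversity conditions.** DDL conjectures that its sufficient diversity is necessary. The third clause of that condition, taken for all latents, says that no child set contains another. So the conjecture is true, although by Example 2 the condition is not sufficient. Distinctness of child sets is the Structural Diversity of Zheng et al. (2026b), who show that it suffices when $h$ is orthogonal. For minimal swap-free structures with independent latents, Theorems 2 and 4 give recovery over all nonlinear $h$.

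## 4 How Many Observed Variables Are Needed?

The following simple conditions imply those of Theorem 4(1):

- (R1) no row's parent set is contained in another row's;
- (R2) $|C(T)|>|T|$ for every nonempty $T\subseteq[d]$;
- (R3) no latent's child set is contained in another's.

Indeed, (R1) excludes swaps. For a nonempty pivot, (R2) gives a row $i\notin R$ with a parent $j\in J$. If $I_i$ were closed, it would contain $I_{\sigma(j)}$, against (R1). So $S$ is minimal. Example 3 satisfies all three conditions.

**Theorem 5 (Random structures).** *Fix $p,\varepsilon\in(0,1)$, and put each pair in $S$ independently with probability $p$. Let $d\to\infty$, with $m\ge d+1$ and $\log m=o(d)$. With probability tending to one:*

1. *$\Phi$ gives element identifiability for $S$;*
2. *if $m\le(1-\varepsilon)d/(1-p)$, the edge count does not identify $S$.*

*When $m=d$, no penalty identifies a structure unless all its rows are anchors.*

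This regime is beyond the pointwise sparsity gap of Matthes et al. (2026). When $m=d+1$, column reduction at any one point leaves at most $2d$ nonzero Jacobian entries, while the true structure has about $pd^2$.

## 5 Conclusion

For generic decoders, identifiability from dependency sparsity reduces to a finite question about matchings. The obstructions that no penalty can overcome are free pivots, swaps and nested child sets, and one explicit penalty overcomes all others.

The results concern noiseless models and exact zeros at the population level. Assumption 1 excludes special families, such as linear or additive mixing of several parents. Counterexamples built from pivots use pivotable maps, so a particular non-pivotable map may do better than its structure guarantees. We report no experiments, and tractable relaxations of $\Phi$ remain to be studied.

# Supplementary Material

## A Proofs

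We use Hall's theorem: one side of a finite bipartite graph can be matched into the other if each of its subsets has at least as many neighbors as elements. We also use the following fact.

**Lemma 1.** *Let $L$ be closed for a pivot $\sigma$, and put $y=\psi^\sigma(z)$. Wherever $D\psi^\sigma$ is invertible, $\{dy_j\}_{j\in L}$ and $\{dz_j\}_{j\in L}$ have the same span. If $\psi^\sigma$ is a diffeomorphism of $\mathbb R^d$, then $y_L$ and $z_L$ determine each other, and $g\circ(\psi^\sigma)^{-1}$ has structure contained in $S^\sigma$.*

*Proof.* Since $y_L$ depends only on $z_L$, the first span lies in the second. Both have dimension $|L|$, so they agree. For a diffeomorphism, it follows that $z_L$ depends only on $y_L$. Apply this to $L=\operatorname{cl}I_i$ for $i\notin R$, and note that $x_{\sigma(j)}=y_j$. ∎

### A.1 Proof of Proposition 1

Call $L$ an *upper set* if $j\in L$ and $C_j\subseteq C_k$ imply $k\in L$. Each $I_i$ is an upper set, and unions and intersections of upper sets are upper sets. Under nested indeterminacy, $Z_L$ depends only on $\hat Z_L$ for every upper set $L$. In both listed cases, one of the upper sets $I_K$, $I_V$ contains $j$ but not $k$. ∎

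### A.2 Proof of Proposition 2

**Part (a).** Fix a set $A$ and positive integers $n_j$ for $j\in I_A$. For each $i\in A$, fix a set $Q_i\subseteq\prod_{j\in I_i}[n_j]$ and a partition of it into $c_i$ classes. Suppose that
$$e:=\sum_{i\in A}(|Q_i|-c_i)>n:=\sum_{j\in I_A}n_j.$$
Let $V\subseteq\mathbb R^n$ be the open set of arrays $u=(u_{j,a})$ in which $u_{j,1},\dots,u_{j,n_j}$ are distinct for each $j$. The points $u_q=(u_{j,q_j})_{j\in I_i}$, for $q\in Q_i$, are then distinct.

Choose a representative of each class, and write $\bar q$ for the representative of $q$. Let $\Delta(u)\in\mathbb R^e$ list the differences $g_i(u_q)-g_i(u_{\bar q})$ with $q\neq\bar q$. Every violation of (a) gives a zero of $\Delta$ for one of these countably many choices. So it suffices to show that each $\Delta$ almost surely has no zero.

Fix $u^0\in V$. By the interpolation hypothesis, the vectors $\partial\Delta(u^0)/\partial\xi_{il}$ span $\mathbb R^e$. Choose $e$ coefficients $\xi'$ whose vectors form a basis. Then
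$$\Delta(u)=G(u)\xi'+\Delta_0(u),$$
where $G$ is deterministic and invertible on a closed ball around $u^0$, and $\Delta_0$ involves only the other coefficients. Condition on those. A zero in the ball forces $\xi'$ into the image of the ball under the $C^1$ map $-G^{-1}\Delta_0$. This image is Lebesgue null because $n<e$. Countably many such balls cover $V$.

**Part (b).** Fix a matching $\sigma$ and a rational point $z$. By the gradient hypothesis, finitely many coefficients suffice to give the gradients of the $g_i$ at $z$ arbitrary values in $\mathbb R^{I_i}$. Given the other coefficients, $\det D\psi^\sigma(z)$ is a polynomial in these. It is a nonzero polynomial, because we can make $D\psi^\sigma(z)$ the identity. So it is almost surely nonzero, simultaneously for all $\sigma$ and all rational $z$. Matchings of size one show that the structure is exactly $S$.

**Pivotable examples.** Choose a matrix $\Lambda$ with support $S$ whose minors corresponding to matchings are all nonzero. Take $f(z)=\Lambda z$. Let the $\varphi_{il}$ be the sines and cosines with rational frequency vectors. Their span is an algebra that contains the constants and separates points, so it interpolates on finite sets. It contains every $\sin(z_j-c)$ with $j\in I_i$, so it realizes all gradients.

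Take the $\xi_{il}$ uniform on intervals so small that the series converges in $C^2$ and $\sup\|Dg-\Lambda\|$ is as small as we wish. Each chart is then an invertible linear map plus a map with small Lipschitz constant, hence a diffeomorphism of $\mathbb R^d$. The structure of a model has a matching with $J=[d]$, since its Jacobian has rank $d$. The chart of that matching shows that $g$ is a diffeomorphism onto its image. ∎

### A.3 Proof of Theorem 1

Call an open box $B$ *good* if two conditions hold:

- each entry of $Dh$ and of $D\hat g$ is either identically zero or nowhere zero on $B$;
- $\det D\psi^\rho$ is nowhere zero on $h(B)$, for every matching $\rho$.

Every nonempty open set contains a good box. To find one, go through these finitely many continuous functions. Whenever one is not identically zero on the current open set, shrink the set to where it is nonzero. By Assumption 1(b), no determinant vanishes identically on a nonempty open set. We prove the conclusion on every good box $B$.

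Let $H_j$ and $G_i$ be the sets of coordinates on which $h_j$ and $\hat g_i$ depend in $B$. By the chain rule,
$$G_i\subseteq U_i:=\bigcup_{j\in I_i}H_j.$$
Say that row $i$ *cancels* if $G_i\ne U_i$. An anchor does not cancel, since the derivative with respect to its parent is nowhere zero on $h(B)$.

**Step 1: a counting bound.** Let $A$ be a nonempty set of cancelling rows that share the same set $U_i=U$. Put $W=\{j\in I_A:H_j=U\}$. We claim that $|W|\ge|A|$.

Let $n=|U|\ge1$ and $N=m+d+1$. For each $k\in U$, choose numbers $t_{k,1},\dots,t_{k,N}$ in the $k$th side of $B$. Fix the coordinates outside $U$. This gives grid points $q_\alpha\in B$, for $\alpha\in[N]^U$, whose $k$th coordinate is $t_{k,\alpha_k}$.

We can choose $t$ so that, for every $i\in A$, the $N^n$ points $h_{I_i}(q_\alpha)$ are distinct. Indeed, given $i$ and $\alpha\ne\beta$, pick $k$ with $\alpha_k\ne\beta_k$, and then $j\in I_i$ with $k\in H_j$. The function $t\mapsto h_j(q_\alpha)-h_j(q_\beta)$ has nowhere vanishing derivative in $t_{k,\alpha_k}$. Its zero set is therefore closed and nowhere dense. Choose $t$ outside these finitely many sets.

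Let $P=\{h(q_\alpha):\alpha\in[N]^U\}$. For $i\in A$ we have $|P_{I_i}|=N^n$. We also have $|g_i(P)|\le N^{n-1}$, because $G_i\subsetneq U$. Likewise $|P_j|\le N^{n-1}$ for $j\in I_A\setminus W$, while $|P_j|\le N^n$ for $j\in W$. Assumption 1(a) gives
$$|A|(N^n-N^{n-1})\le|W|N^n+dN^{n-1}.$$
Thus $(|A|-|W|)N\le|A|+d<N$, which proves the claim.

**Step 2: the pivot.** Join each cancelling row $i$ to those $j\in I_i$ with $H_j=U_i$. Rows with different sets $U_i$ have disjoint neighborhoods, so Step 1 verifies Hall's condition. We obtain a pivot $\sigma$ whose rows are exactly the cancelling rows, with
$$H_j=U_{\sigma(j)}\qquad(j\in J).\tag{1}$$

**Step 3: the dependencies.** Put $M_j=G_{\sigma(j)}$ for $j\in J$, and $M_j=H_j$ otherwise. These are the coordinates on which $Y^\sigma_j$ depends. By (1), $M_j\subseteq H_j$ for all $j$, and $H_k\subseteq H_j$ whenever $j\in J$ and $k\in I_{\sigma(j)}$. Iterating gives
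$$\bigcup_{k\in\operatorname{cl}\{j\}}M_k\subseteq H_j.$$
Lemma 1 gives the reverse inclusion. For $i\notin R$, it follows that $G_i=U_i=\bigcup_{k\in\operatorname{cl}I_i}M_k$. For $i=\sigma(j)$, we have $G_i=M_j$ by definition.

Finally, $D(\psi^\sigma\circ h)$ is invertible on $B$. A nonzero term of its determinant gives a relabeling with $j\in M_j$ for all $j$. ∎

### A.4 Proof of Theorem 2

We first determine the pivots that do not increase $\Phi$.

**Lemma 2.** *If $S$ is minimal and $\sigma$ is a pivot with $\Phi(S^\sigma)\le\Phi(S)$, then $\sigma$ consists of swaps.*

*Proof.* We use induction on $|J|$. The empty case is trivial, so let $J\ne\emptyset$. Put $\lambda=d+1$ and $t=\max_{r\in R}|I_r|\ge2$. Call a row $i\notin R$ *growing* if $I_i$ is not closed. Let $\alpha\ge1$ be the number of rows in $R$ with $t$ parents. Let $\beta$ be the number of growing rows whose closure has size $t$.

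**Step 1: growing rows have closures of size at most $t$, and $\beta\le\alpha$.** The rows in $R$ lower $\Phi$ by
$$\sum_{r\in R}(\lambda^{|I_r|}-\lambda)<\alpha\lambda^t+(d-\alpha)\lambda^{t-1}\le d\lambda^t.$$
No other row lowers it. A row growing to size more than $t$ raises it by at least $\lambda^{t+1}-\lambda^t=d\lambda^t$. If $\beta>\alpha$, the growing rows raise it by at least
$$(\alpha+1)(\lambda^t-\lambda^{t-1})=\alpha\lambda^t+(d-\alpha)\lambda^{t-1}.$$
Either case contradicts $\Phi(S^\sigma)\le\Phi(S)$.

**Step 2: $|\operatorname{cl}\{j\}|\le t$ for all $j\in J$.** Let $T_+$ be the set of $j\in J$ that violate this. If a row $\sigma(k)$ meets $T_+$, then $k\in T_+$. If a row $i\notin R$ meets $T_+$, then $|\operatorname{cl}I_i|>t$, so $I_i$ is closed by Step 1. Hence $\sigma|_{T_+}$ is free, and minimality gives $T_+=\emptyset$. In particular, $I_r$ is closed for every $r\in R$ with $t$ parents.

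**Step 3: a small set of rows.** For a set $F$ of size $t$, let $\alpha_F$ count the rows of $R$ with parent set $F$. Let $\beta_F$ count the growing rows with closure $F$. Since $\beta\le\alpha$, some $F$ has $\alpha_F\ge1$ and $\beta_F\le\alpha_F$. Fix it, and put
$$T=\{j\in J:\operatorname{cl}\{j\}=F\}.$$
This is a nonempty subset of $F$. A row that meets $T$ has closure containing $F$. By Steps 1 and 2, it is of one of three kinds:

- a row of $\sigma(T)$, with parent set contained in $F$;
- a growing row with closure $F$;
- a row outside $R$ whose parent set is closed and contains $F$.

For $K\subseteq T$, let $\Gamma(K)=\{i\in C(K):I_i\not\supseteq F\}$. Counting the first two kinds gives
$$|\Gamma(T)|\le(|T|-\alpha_F)+\beta_F\le|T|.$$

**Step 4: for each $j\in T$, the set $\Gamma(\{j\})$ consists of a single anchor.** Let $T'$ be the set of $j\in T$ for which this fails, and suppose $T'\ne\emptyset$. The anchors of $T\setminus T'$ lie in $\Gamma(T)\setminus\Gamma(T')$, so $|\Gamma(T')|\le|T'|$. Choose an inclusion-minimal nonempty $K\subseteq T'$ with $|\Gamma(K)|\le|K|$.

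If $\Gamma(K)=\emptyset$, match one $j\in K$ to a row with parent set $F$. The parent set of every child of $j$ contains $F$. So this pivot is free, a contradiction.

Otherwise, the choice of $K$ gives $|\Gamma(K)|=|K|$ and Hall's condition. So there is a matching $\rho$ of $K$ onto $\Gamma(K)$. Suppose $\Gamma(K)$ contained an anchor of some $j\in K$. If $K=\{j\}$, this contradicts $j\in T'$. If $|K|\ge2$, then $|\Gamma(K\setminus\{j\})|\le|K|-1$, against the choice of $K$. Thus $\rho$ is a pivot. Its rows have parent sets inside $F$, and every other row meeting $K$ has a parent set containing $F$. So $\rho$ is free, again a contradiction.

For $j\in T$, the row $\sigma(j)$ is not an anchor, so $I_{\sigma(j)}=F$. Therefore $(\sigma(j),j)$ is a swap.

**Step 5: induction.** Let $\sigma'=\sigma|_{J\setminus T}$. No row of $\sigma'$ meets $T$. So a row that does not meet $T$ has the same parent set in $S^\sigma$ and in $S^{\sigma'}$.

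The rows meeting $T$ are the anchors of $T$, the rows of $\sigma(T)$, and rows outside $R$ with closed parent sets. All of them keep their original parent sets in $S^{\sigma'}$. In $S^\sigma$, the only change among them is that $a(j)$ and $\sigma(j)$ are exchanged for $j\in T$. Hence $\Phi(S^{\sigma'})=\Phi(S^\sigma)\le\Phi(S)$, and $\sigma'$ consists of swaps by induction. ∎

**Proof of part 1.** On a good box, Theorem 1 gives a pivot $\sigma$ with
$$\Phi(S^\sigma)\le\Phi(\hat S)\le\Phi(S).$$
By Lemma 2, $\sigma$ consists of swaps, so $\Phi(S^\sigma)=\Phi(S)$. Strict monotonicity then shows that $\hat S$ is a relabeling of $S^\sigma$. Writing $C_j^\sigma$ and $\hat C_k$ for the child sets in $S^\sigma$ and $\hat S$, Theorem 1 also gives
$$Y_j^\sigma\text{ depends on }\hat Z_k\text{ in the box}\ \Longrightarrow\ C_j^\sigma\subseteq\hat C_k.\tag{2}$$
Statement (2) holds in any labeling of $\hat Z$.

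The sets $R$ and $J$ do not depend on the box. Indeed, $R$ is the set of rows that are anchors in $\hat S$ but not in $S$. The set $J$ consists of the parents of the rows that are anchors in $S$ but not in $\hat S$. For $l\in J$, the set
$$F_l:=I_{\sigma(l)}=\bigcap_{i\in C_l\setminus\{a(l)\}}I_i$$
does not depend on the box either. Consequently, for $j\notin J$, neither does
$$C_j^\sigma=(C_j\setminus R)\cup\{a(l):l\in J,\ j\in F_l\}.$$

Now fix one good box, with its pivot $\sigma$ and its labeling, so that $\hat S=S^\sigma$. For $j\notin J$ we have $Y_j^\sigma=Z_j$. By (2), $\partial_kh_j$ vanishes on every good box unless $C_j^\sigma\subseteq C_k^\sigma$. By density and continuity, it then vanishes everywhere. Since $S^\sigma$ is a row permutation of $S$, this inclusion is equivalent to $C_j\subseteq C_k$. For $j\in J$, row $\sigma(j)$ of $\hat S$ is $\{j\}$, so $Y_j^\sigma=X_{\sigma(j)}$ depends only on $\hat Z_j$. ∎

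**Proof of part 2.** Let $J$ and $R$ now belong to $\tau$. Put $Z'=\psi^\tau(Z)$, $g'=g\circ(\psi^\tau)^{-1}$ and $S'=S^\tau\subseteq S$. We show that part 1 applies to this equivalent model.

*Structure and Assumption 1(b).* By Lemma 1, the structure of $g'$ lies in $S'$. Let $\rho$ be a matching of $S'$, and extend it by $\tau$ on the part of $J$ outside its domain. The extension $\tilde\rho$ is a matching of $S$, because in $S'$ the row $\tau(j)$ can be matched only to $j$. The chart of $\rho$ for $g'$ equals $\psi^{\tilde\rho}\circ(\psi^\tau)^{-1}$. Its determinant is therefore nonzero on a dense set. Matchings of size one show that the structure of $g'$ is exactly $S'$.

*Assumption 1(a).* Let $P'=\psi^\tau(P)$ be finite and let $A\subseteq[m]$. Rows of $R$ contribute zero to the left side of the inequality for $g'$, so we may assume $A\cap R=\emptyset$. Each $I_i$ with $i\in A$ is then closed. Hence $|P'_{I_i}|=|P_{I_i}|$ by Lemma 1, and $I_A$ is closed. Also $g'_i(P')=g_i(P)$. Applying (a) for $g$ to the rows $A\cup\tau(J\cap I_A)$ gives
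$$\sum_{i\in A}\big(|P'_{I_i}|-|g'_i(P')|\big)+\sum_{j\in J\cap I_A}\big(|P_{I_{\tau(j)}}|-|P'_j|\big)\le\sum_{j\in I_A}|P_j|.$$
We have $|P_{I_{\tau(j)}}|\ge|P_j|$ for $j\in J$, and $P'_j=P_j$ for $j\notin J$. So the first sum is at most $\sum_{j\in I_A}|P'_j|$, as required.

*Minimality.* Let $\rho$ be a free pivot of $S'$. It uses no row of $R$, since these are anchors in $S'$. Their parent sets $\{j\}$, for $j\in J$, must then be closed for $\rho$. So the domain of $\rho$ avoids $J$. Thus $\tau\cup\rho$ is a pivot of $S$. It is free, because each remaining parent set is closed for both $\tau$ and $\rho$. By maximality of $\tau$, $\rho$ is empty.

*Conclusion.* A minimizer has $\Phi(\hat S)\le\Phi(S')$, so part 1 gives a pivot $\sigma$ of $S'$ consisting of swaps. Let $E$ consist of $R$ and the anchors of all latents that occur in a swap of $S'$. Such a latent has exactly one anchor in $S'$. So each latent accounts for at most one row of $E$, and $|E|\le d$.

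For $i\notin E$, the set $I_i$ is closed for $\tau$, closed for $\sigma$, and an upper set of $S'$. Unions and intersections preserve these three properties, so $L$ has them. By part 1, the coordinates in $L$ of the $\sigma$-chart of $g'$ depend only on $\hat Z_L$. By Lemma 1 and continuity, so does $Z'_L$. Lemma 1 for $\tau$ gives the same for $Z_L$. ∎

### A.5 Proof of Theorem 3

**Part 1.** Suppose the strict inequalities hold and $\Omega(\hat S)\le\Omega(S)$. On every good box, $\Omega(S^\sigma)\le\Omega(\hat S)\le\Omega(S)$. So $\sigma$ is empty and $\hat S$ is a relabeling of $S$. Theorem 1 also shows that $\partial_kh_j=0$ on every good box unless $C_j\subseteq\hat C_k$. By density and continuity, $\theta\sim_{\rm nest}\hat\theta$.

Conversely, let $\sigma$ be nonempty with $\Omega(S^\sigma)\le\Omega(S)$, and let $g$ be pivotable. The model with $\hat Z=Y^\sigma$ has $\hat S\subseteq S^\sigma$, so $\Omega(\hat S)\le\Omega(S)$. The rows in $R$ have one parent in $\hat S$ and at least two in $S$. So $\hat S$ is not a relabeling of $S$. By Proposition 2, some such $g$ satisfies Assumption 1.

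**Part 2.** A nonempty free pivot has $S^\sigma\subsetneq S$, and a swap permutes the rows of $S$. Either one violates the criterion of part 1 for every penalty. If neither exists, Lemma 2 shows that $\Phi$ satisfies the criterion. ∎

### A.6 Proof of Theorem 4

**Part 1.** Under the graphical condition, Theorem 2 gives nested indeterminacy for $\Phi$. Since no child set contains another, $Z_j$ depends only on $\hat Z_j$.

Conversely, suppose some penalty gives element identifiability. Recovering every $Z_j$ forces $\hat S=S$ after relabeling, so $S$ is minimal and swap-free by Theorem 3. If $C_j\subseteq C_k$ for some $j\neq k$, the shear $Z_j=\hat Z_j+\hat Z_k$ gives $\hat S\subseteq S$ without recovering $Z_j$. So no such pair exists.

**Part 2.** This is the usual uniqueness argument for monotone triangular maps (see Xi & Bloem-Reddy, 2023). Let $L=\{k:C_k\supsetneq C_j\}$. Both $L$ and $L\cup\{j\}$ are upper sets. So $Z_L$ is an invertible function of $\hat Z_L$, and $Z_j=h_j(\hat Z_j,\hat Z_L)$. Block triangularity shows that $\partial_jh_j$ never vanishes. After changing the sign of $\hat Z_j$ if needed, it is positive.

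Both $Z_j$ and $\hat Z_j$ are independent of $\hat Z_L$. Hence, for almost every $u$, the increasing map $h_j(\cdot,u)$ carries the law of $\hat Z_j$ to that of $Z_j$. It therefore equals $F^{-1}\circ\hat F$, where $F$ and $\hat F$ are the continuous, strictly increasing distribution functions of $Z_j$ and $\hat Z_j$. By continuity this holds for all $u$, so $Z_j$ is recovered.

If $C_j=C_k$ for some $k\ne j$ and $Z$ is standard Gaussian, rotate the $(j,k)$ plane by a small nonzero angle. This preserves the law and the structure, and does not recover $Z_j$. ∎

### A.7 Proof of Theorem 5

Let $q=1-p(1-p)<1$. Conditions (R1) and (R3) fail with probability at most $m^2q^d$ and $d^2q^m$, respectively. Both bounds tend to zero.

If (R2) fails for a set $T$ of size $t$, then some $d+1-t$ of the first $d+1$ rows avoid $T$. Put $u=\min(t,d+1-t)$, so that $t(d+1-t)\ge u(d+1)/2$. The probability of failure is at most
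$$\sum_{t=1}^d\binom dt\binom{d+1}t(1-p)^{t(d+1-t)}\le2\sum_{u\ge1}\Big((d+1)^2(1-p)^{(d+1)/2}\Big)^u\longrightarrow0.$$
Part 1 follows from Sec. 4 and Theorem 4.

Under (R1) and (R2) there are no anchors, and Hall's theorem gives a pivot with $J=[d]$. If $(1-p)m\le(1-\varepsilon)d$, it satisfies
$$|S^\sigma|\le d+(m-d)d\le pmd-\varepsilon d^2+d.$$
By Chebyshev's inequality, $|S|\ge pmd-\varepsilon d^2/2$ with probability tending to one. Part 2 follows from Theorem 3.

If $m=d$, take a perfect matching and discard the pairs whose row is an anchor. What remains is a free pivot. It is nonempty unless all rows are anchors, so Theorem 3 gives the last claim. ∎

## B Additional Discussion

### B.1 The criterion for the edge count

For a pivot $\sigma$, let $T_k=\{j\ne k:k\in\operatorname{cl}\{j\}\}$, which is a subset of $J$. The children of $k$ in $S^\sigma$ are the rows meeting $T_k\cup\{k\}$, other than those of $\sigma(T_k)$. Hence
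$$|S^\sigma|-|S|=\sum_{k=1}^d\big(|C(T_k)\setminus C_k|-|T_k|\big).$$
By Theorem 3, the edge count identifies $S$ exactly when this sum is positive for every nonempty pivot. It suffices that $|C(T)\setminus C_k|>|T|$ for all $k$ and all nonempty $T\not\ni k$. This is an expansion condition of the kind used for linear models by Anandkumar et al. (2013). In the generic nonlinear case, only the sum has to be positive.

### B.2 The exact threshold for one block

Theorem 1 also determines what is recovered when the structure is not identified. Fix a penalty $\Omega$ and a set $\emptyset\ne L\subsetneq[d]$. Let $\kappa(L)$ be the least value of $\Omega$ over the following structures:

- $S^\sigma$, for pivots $\sigma$ for which $L$ is not closed;
- $S^\sigma\cup(C_j^\sigma\times\{k\})$, for pivots $\sigma$ for which $L$ is closed, with $j\in L$ and $k\notin L$.

**Proposition 3.** *Under Assumption 1, every equivalent model with $\Omega(\hat S)<\kappa(L)$ recovers $Z_L$. If $g$ is pivotable, some equivalent model with $\Omega(\hat S)\le\kappa(L)$ does not.*

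*Proof.* Let $\Omega(\hat S)<\kappa(L)$ and apply Theorem 1 on a good box. Then $L$ is closed and $M_j\subseteq L$ for all $j\in L$, since otherwise $\hat S$ would contain a listed structure. So $Dh_L$ has at most $|L|$ nonzero columns on a dense set, and hence everywhere. It has rank $|L|$, so it has exactly $|L|$ nonzero columns at every point. The set of these columns is locally constant, hence constant. Thus $Z_L$ is recovered.

For the converse, take a structure attaining $\kappa(L)$. In the first case, let $\hat Z=Y^\sigma$. If $Z_L$ were recovered, $\psi^\sigma_{\hat L}$ would depend only on $z_L$. Each $\psi^\sigma_k$ depends on $z_k$, so $\hat L=L$. Then $L$ would be closed, a contradiction.

In the second case, define $\hat Z$ by $Y_j^\sigma=\hat Z_j+\hat Z_k$ and $Y_l^\sigma=\hat Z_l$ for $l\ne j$. By Lemma 1, $Z_L$ depends on $|L|+1$ estimated coordinates. In both cases Lemma 1 shows that $\hat S$ lies in the chosen structure. ∎
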